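# Boundary Estimation in Sensor Networks: The Trade-off Between In-network and Out-of-network Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

A square lattice of $n$ sensors observes a bounded piecewise constant field in Gaussian noise of fixed variance. The boundaries between the pieces obey a box-counting condition. Nowak and Mitra obtained mean-squared error (MSE) $O(\sqrt{\log n/n})$ with in-network and out-of-network energy of order $\sqrt n$. We consider synchronous networks with shared randomness in which any sensor may transmit to the destination and there is no feedback. We show that the minimax MSE $O(1/\sqrt n)$ is attained with $O(\sqrt n)$ out-of-network bits and only $O(n^{1/4})$ in-network bit-meters, and that the exponent $1/4$ is optimal. More generally, with $B$ bits and $\mathcal E$ bit-meters, the minimax MSE is of order
$$n^{-1/2}+B^{-1}+\min\{B^{-1/2},\,B^{-1/4}\mathcal E^{-3/2}\}.$$
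This holds up to constants when $\mathcal E\le B^{1/6}$ or $\mathcal E\ge B^{1/2}$, and up to a factor $\log^2(2B)$ in between.

## 1 Introduction

A wireless network that maps the boundaries in a field spends energy in two ways. The sensors talk among themselves to find the boundaries, which is the *in-network* cost. They then describe what they found to a remote destination, which is the *out-of-network* cost.

Nowak and Mitra [13] studied both costs for $n$ sensors on a lattice in the unit square. Their algorithm prunes a quadtree from the bottom up and has MSE $O(\sqrt{\log n/n})$. Both of its costs are $O(\sqrt n)$ if a transmitted value is counted as a constant number of bits. They summarized this as $\text{MSE}\sim 1/\text{Energy}$.

Bottom-up pruning cannot have a smaller in-network cost, because its first step already sends order $n$ bits over a distance $1/\sqrt n$. We show that other methods can. A top-down search, driven by a sparse randomized test, achieves
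$$\text{MSE}=O(n^{-1/2}),\qquad B=O(n^{1/2})\ \text{bits},\qquad \mathcal E=O(n^{1/4})\ \text{bit-meters},$$
with every bit counted (Theorem 1).

We then determine how one cost can be exchanged for the other (Theorem 2). If the MSE is held at its minimax order $n^{-1/2}$, the number of out-of-network bits that is necessary and sufficient is, up to logarithmic factors,
$$
B\sim\begin{cases} n, & \mathcal E\le n^{1/6},\\ n^2/\mathcal E^6, & n^{1/6}\le \mathcal E\le n^{1/4},\\ \sqrt n, & \mathcal E\ge n^{1/4}.\end{cases}
$$
For a single measure of energy, charge one unit for each bit sent to a lattice neighbor or to the destination. Minimax accuracy then costs $n^{5/7}$ units, up to a logarithmic factor, whereas bottom-up pruning costs at least order $n$.

These statements concern the box-counting class at a fixed noise level. They assume that any sensor may report to the destination, as the boundary nodes do in the introduction of [13]. If all reports must leave through one gateway, forwarding them adds $O(\sqrt n)$ bit-meters to Theorem 1, and our gain over [13] is then only logarithmic.

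### 1.1 Related Work

The centralized rate $n^{-1/2}$ is classical [11], and dyadic partition estimators are analyzed in [7, 4]. It is well understood that short codes for trees remove logarithmic factors from model selection and compression bounds [1, 5], and we use this device. Nowak, Mitra and Willett [14] extended the bottom-up scheme to smoother fields and boundaries. Ham and Rodriguez [9] let neighbors compare measurements so that only boundary sensors report. In both schemes, local communication takes place throughout the network.

The closest earlier improvement in energy is the *backcasting* method of Willett, Martin and Nowak [17]. A fusion center forms a preview and then activates further sensors. About $n^{3/4}$ sensors suffice for nearly minimax accuracy. One hop from each of them amounts to $n^{1/4}$ bit-meters, so the exponent in Theorem 1 has a precedent there, as does coarse-to-fine activation. Castro, Willett and Nowak [3] reduce the number of measurements further, under a "cusp-free" condition that makes the boundary visible at coarse scales; see also [6]. These methods rely on a center that directs the sensing. Our protocols use no feedback and no condition beyond box counting, and they pay for every activation message.

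Minimax rates under bit budgets are known for many smoothness classes [19, 16, 2, 18]. Those models do not charge for distance-weighted communication between terminals. We know of no earlier lower bound involving both costs for boundary estimation.

Three further ideas are borrowed. Estimation from thresholded Gaussian measurements is treated in [15]. Combining many crude probes with a few accurate ones is Levin's work investment strategy; see [8]. Our splicing lemma is a form of the cut-and-paste property of communication protocols [12].

## 2 Problem Formulation and Approach

Let $n=m^2$ with $m=2^J$. Logarithms are to base 2. The sensors are indexed by $V=\{1,\dots,m\}^2$ and are spaced $1/m$ meters apart. Sensor $u$ makes one measurement $x_u\sim\mathcal N(\theta_u,\sigma^2)$, independently of the others.

A *cell* is a square of the complete quadtree on $V$. Its side $s\in\{1,2,4,\dots,m\}$ is measured in sensors, and its *head* is its lower-left sensor. A cell is *pure* if $\theta$ is constant on it, and *mixed* otherwise. The box-counting class is
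$$\mathcal F_\beta=\{\theta\in[-1,1]^V:\ \text{for every } s, \text{ at most } \beta m/s \text{ cells of side } s \text{ are mixed}\}.$$
For suitable $\beta$, it contains the fields with Lipschitz or box-counting boundaries considered in [13]. The number of regions and their values are unknown.

We fix $\sigma>0$ and $\beta\ge4$, and protocols may depend on them. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\sigma$ and $\beta$.

**Protocols and costs.** A protocol has finitely many synchronous rounds. All parties share a random seed that is independent of the data. In each round a sensor may send nonempty bit strings to other sensors and to the destination. Its actions depend on its measurement, the seed, and the messages it has received, including their senders and times. Links are noiseless, a message reaches only its addressee, and the destination sends nothing.

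Sending $b$ bits from $u$ to $u'$ costs $b\|u-u'\|_1$ *bit-hops*. The in-network cost in bit-meters is the total number of bit-hops divided by $m$. The out-of-network cost is the total number of bits sent to the destination. The destination computes $\hat\theta$ from the seed and the concatenation of those bits, ordered by round and then by sender. Thus it gets no free addresses or time stamps. As in [13], only transmission is charged.

The MSE is $n^{-1}\mathbb E\|\hat\theta-\theta\|^2$, where $\|\cdot\|^2$ is the sum of squares. We write $\|\cdot\|_Q^2$ for the sum over $Q$. Let $\mathrm{MSE}^*(n,B,\mathcal E)$ be the infimum of the worst-case MSE over $\mathcal F_\beta$, among protocols whose expected costs are at most $B$ bits and $\mathcal E$ bit-meters for every $\theta\in\mathcal F_\beta$.

**One bit per sensor.** Our protocols use only $z_u=\mathbf 1\{x_u>0\}$. Its mean is $\mu_u=\Phi(\theta_u/\sigma)$, where $\Phi$ is the standard normal distribution function. The fields $\mu$ and $\theta$ have the same mixed cells. Given an estimate $\hat\mu$, clip it to $[\Phi(-1/\sigma),\Phi(1/\sigma)]$ and apply $\sigma\Phi^{-1}$. This gives $\hat\theta\in[-1,1]^V$ with $|\hat\theta_u-\theta_u|\lesssim|\hat\mu_u-\mu_u|$, so it suffices to estimate $\mu$.

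Write $\bar z_W$ and $\bar\mu_W$ for averages over $W$, and put $v(W)=\|\mu-\bar\mu_W\|_W^2$.

**A penalized fit.** A *model* $g$ on a cell $W$ is a recursive dyadic partition (RDP) of $W$ in which each piece of side $s$ carries one of the $s$ values $(2i-1)/(2s)$. Encode it with one split-or-stop bit per tree node and $\log s$ bits per piece. This is a prefix code; call its length $\ell(g)$. Define
$$\hat g_W\in\arg\min_g\ \|z-g\|_W^2+2\ell(g).\tag{1}$$

Let $\tau$ be the power of two with $3J\le\tau^2<12J$, and let $L=\tau^2$. In the upper bounds we may assume that $m$ exceeds any given constant, since otherwise $\hat\theta=0$ suffices. In particular, $L<m$. Cells of side $L$ are called *windows*. A window $W$ is *flagged* if the sum of squared deviations of $\hat g_W$ from its own average exceeds $50J$.

**The test.** Let $Q$ be a cell of side $s\ge L$, and let $\eta$ be a power of four with $L\le\eta\le s^2$. Put $K=\log(s/\sqrt\eta)$ and $w_k=\max\{L,2^k\tau\}$ for $0\le k\le K$. Note that $w_k\le s$. The procedure $\mathrm{Test}(Q,\eta)$ is as follows.

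1. The head of $Q$ obtains the *reference value* $\rho$, the average of $z$ over the cell of side $w_K$ in the lower-left corner of $Q$.
2. For each $k$, divide $Q$ into $4^{K-k}$ cells of side $2^k\sqrt\eta$, called *strata*. The seed selects a uniform sensor in each stratum. The cell of side $w_k$ containing that sensor is a *level-$k$ probe*. All selections, in all tests, are independent.
3. Let $\rho_k$ be $\rho$ rounded down to a multiple of $2^{-k}$. It is passed down the quadtree to the heads of the level-$k$ strata, and from each of them to the head of its probe.
4. A level-$k$ probe $W$ *objects* if $|\bar z_W-\rho_k|>3\cdot2^{-k}$, or if $k=0$ and $W$ is flagged. The logical OR of the objections returns along the same routes. The test raises an *alarm* if some probe objects.

**The search.** The search starts from one or more cells of a common side $S$, where $L\le S\le m$. For $s=2^{-j}S$, let $\eta_s$ be the least power of four that is at least
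$$\max\{L,\ s/(1+j)^2\}.$$
When a cell $Q$ of side $s>L$ is reached, it runs $\mathrm{Test}(Q,\eta_s)$ and sends the alarm bit to the destination.

- If there is an alarm, $Q$ wakes its four children, which are then reached.
- Otherwise $Q$ sends $\rho$, rounded to within $1/(2s)$ using $\log s$ bits. This is the estimate on $Q$.

A window $W$ that is reached gathers its bits and sends the code of $\hat g_W$, which is the estimate on $W$.

Cells are scheduled in a fixed breadth-first order. The destination can therefore parse the concatenated bits without addresses.

## 3 Upper Bounds on Achievable Accuracy

**Theorem 1.** *Start the search from $V$. For every $\theta\in\mathcal F_\beta$, the MSE is $O(n^{-1/2})$, the expected out-of-network cost is $O(n^{1/2})$ bits, and the expected in-network cost is $O(n^{1/4})$ bit-meters.*

The analysis begins with a standard bound for penalized fits. Put $\lambda(U)=1+\log s$ for a cell $U$ of side $s$. Lemmas 1 and 2 are proved in the Appendix.

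**Lemma 1.** *Let the $z_u$, $u\in W$, be independent $[0,1]$-valued variables with means $\mu_u$, and let $y>0$. With probability at least $1-2e^{-y}$, every RDP $P$ of $W$ satisfies*
$$\|\hat g_W-\mu\|_W^2+\ell(\hat g_W)\le 3\sum_{U\in P}v(U)+13\sum_{U\in P}\lambda(U)+4y.\tag{2}$$

Let $G$ be the event that (2) holds with $y=6J$ in every window, and that
$$|\bar z_W-\bar\mu_W|\le\tau/s\quad\text{for every cell } W, \text{ where } s \text{ is its side}.\tag{3}$$
There are fewer than $2n$ cells, and $e^{-6J}\le n^{-4}$. Lemma 1 and Hoeffding's inequality therefore give $\Pr(G^c)\lesssim n^{-3}$. In every execution of our protocols, the squared error and both costs are $O(n^3)$, since each cell is tested at most twice (see Lemma 2(c)). Hence $G^c$ contributes only $O(1)$ to the expected squared error, bits and bit-hops, and it suffices to work on $G$.

Call a cell *live* if it is $V$ or a child of a mixed cell. Then
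$$\#\{\text{live cells of side } s\}\le 2\beta m/s.\tag{4}$$
Every mixed cell is live, and so is every maximal pure cell. Thus
$$\sum_{U\text{ maximal pure}}\lambda(U)\le2\beta m\sum_{i\ge0}(1+i)2^{-i}=8\beta m.\tag{5}$$

An *atom* is either a mixed window or a maximal pure cell of side at least $L$. The atoms partition $V$, and there are at most $5\beta m/L$ of them. Give an atom $A$ the weight $L+\sum\lambda(U)$, where the sum is over maximal pure cells $U\subseteq A$. For a cell $Q$, let $\omega(Q)$ be the total weight of the atoms contained in $Q$. For any family of disjoint cells,
$$\sum_Q\omega(Q)\le\omega(V)\le13\beta m.\tag{6}$$

Apply (2) to a window $W$, using the trivial partition if $W$ is pure and the partition into maximal pure cells otherwise. On $G$ this gives
$$\|\hat g_W-\mu\|_W^2+\ell(\hat g_W)\lesssim L+\omega(W).\tag{7}$$

**Lemma 2.** *There is a constant $C_0$ such that $\mathrm{Test}(Q,\eta)$ has the following properties.*

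*(a) On $G$, if $Q$ is pure, there is no alarm and $\|\mu-\rho\|_Q^2\le\eta$.*

*(b) On $G$, if $Q$ is mixed, there is a number $X\ge0$, depending on $z$ but not on the seed, such that*
$$\|\mu-\rho\|_Q^2\le100X+C_0(\eta+\omega(Q)),\qquad \Pr(\text{no alarm}\mid z)\le e^{-X/\eta}.$$

*(c) The test always costs $O(s^2/\sqrt\eta+J^3s^2/\eta)$ bit-hops.*

The next lemma gives Theorem 1 when $S=m$.

**Lemma 3.** *Start the search from a possibly random set of cells of side $S$, all of which are live when $G$ occurs. Then the expected squared error of $\hat\mu$ over these cells is $O(m)$. The expected costs are $O(m)$ out-of-network bits and $O(\sqrt S+J^6)$ bit-meters.*

We prove the error bound here and the cost bounds in Sections 4.1 and 4.2. By Lemma 2(a), only live cells are reached on $G$. For each live $Q$ of side $s\in(L,S]$, the data and the seed determine the outcome of its test, whether or not the test is run. Let $X_Q$ be as in Lemma 2(b), with $X_Q=0$ if $Q$ is pure.

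The cells at which the search stops are disjoint. Rounding $\rho$ increases the error on $Q$ to at most $2\|\mu-\rho\|_Q^2+1/2$. By Lemma 2, (4), (6) and (7), the squared error on $G$ is at most a constant times
$$m+\sum_{Q\text{ live},\ L<s\le S}\big(\eta_s+X_Q\mathbf 1\{\text{no alarm at }Q\}\big).$$
Given $z$, the last term has expectation at most $X_Qe^{-X_Q/\eta_s}\le\eta_s$. Finally, by (4),
$$\sum_{Q\text{ live},\ L<s\le S}\eta_s\lesssim\sum_{s>L}\frac{mL}{s}+\sum_{j\ge0}\frac m{(1+j)^2}\lesssim m.$$
Here and below, sums over $s$ run over powers of two.

## 4 Accuracy-Energy Trade-off

The main result describes the minimax error for all budgets. We read $0^{-3/2}$ as $\infty$.

**Theorem 2.** *Fix $\sigma>0$ and $\beta\ge4$. For all $n=4^J$, $B\ge1$ and $\mathcal E\ge0$,*
$$\mathrm{MSE}^*(n,B,\mathcal E)\gtrsim\frac1{\sqrt n}+\frac1B+\min\Big\{\frac1{\sqrt B},\ \frac1{B^{1/4}\mathcal E^{3/2}}\Big\},\tag{8}$$
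$$\mathrm{MSE}^*(n,B,\mathcal E)\lesssim\frac1{\sqrt n}+\frac1B+\min\Big\{\frac1{\sqrt B},\ \frac{\log^2(2B)}{B^{1/4}\mathcal E^{3/2}}\Big\}.\tag{9}$$
*Moreover, $\mathrm{MSE}^*\asymp n^{-1/2}+B^{-1}$ if $\mathcal E\ge B^{1/2}$, and $\mathrm{MSE}^*\asymp n^{-1/2}+B^{-1/2}$ if $\mathcal E\le B^{1/6}$.*

Thus in-network energy below $B^{1/6}$ does not improve the order of the minimax error, and energy beyond $B^{1/2}$ brings no further improvement. The upper bounds are completed in Section 6.4, and (8) is proved in Sections 6.5 and 6.6.

### 4.1 Out-of-network Communication Cost

In the search, a tested cell of side $s$ sends at most $1+\log s$ bits, and a window sends $\ell(\hat g_W)$ bits. By (4), (6) and (7), the total on $G$ is at most a constant times
$$\sum_s\frac ms(1+\log s)+\frac mL\cdot L+\omega(V)\lesssim m.$$

### 4.2 In-network Communication Cost

Let $s=2^{-j}S$. By Lemma 2(c), testing a cell of side $s$ and waking its children costs
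$$O\big((1+j)s^{3/2}+J^3(1+j)^2s\big)$$
bit-hops. Gathering the bits of a window costs $O(L^3)$. By (4), the total on $G$ is at most a constant times
$$m\sqrt S\sum_{j\ge0}(1+j)2^{-j/2}+mJ^3\sum_{j\le J}(1+j)^2+mL^2\lesssim m(\sqrt S+J^6).$$
Dividing by $m$ completes the proofs of Lemma 3 and Theorem 1. ∎

### 4.3 Exchanging One Cost for the Other

The coarsest scales dominate the in-network cost, so it pays to start the search from smaller blocks. A few cells, selected in advance by the seed, test themselves without being woken and alert their block if they find something. Blocks that receive no alert are estimated from a subsample sent directly to the destination. Section 6.3 gives the details and proves the following.

**Proposition 1.** *For $m\ge2$ and every power of two $r\in[1,\sqrt m]$, there is a protocol with MSE $O(1/m)$ on $\mathcal F_\beta$ whose expected costs are $O(m^2/r^2)$ bits and $O((J^4mr)^{1/3})$ bit-meters.*

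**Corollary 1.** *Consider protocols with worst-case MSE $O(n^{-1/2})$ on $\mathcal F_\beta$, and measure costs by their worst-case expectations. As $n\to\infty$:*

*(a) The out-of-network cost is $\Omega(\sqrt n)$. If it is $O(\sqrt n)$, the in-network cost is $\Omega(n^{1/4})$ bit-meters.*

*(b) The sum of out-of-network bits and in-network bit-hops is $\Omega(n^{5/7})$, and $O(n^{5/7}\log^{8/7}n)$ is attainable.*

*Proof.* Part (a) follows from the second and third terms of (8). For (b), a bound $T$ on the sum allows us to take $B=T$ and $\mathcal E=T/\sqrt n$ in (8). This gives $\min\{T^{-1/2},n^{3/4}T^{-7/4}\}=O(n^{-1/2})$, so $T=\Omega(n^{5/7})$. For attainability, take $r\asymp(m/J^2)^{2/7}$ in Proposition 1. ∎

## 5 Conclusions and Open Questions

In the model of Section 2, the two communication costs obey different laws. An error $\varepsilon\gtrsim n^{-1/2}$ needs order $1/\varepsilon$ out-of-network bits. With that many bits, order $1/\sqrt\varepsilon$ in-network bit-meters are necessary and sufficient as $\varepsilon\to0$.

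We have not determined whether a logarithmic factor is needed in the range $B^{1/6}<\mathcal E<B^{1/2}$. The lower bound on in-network energy uses fields with many small regions, and it is not claimed for a single Lipschitz curve. It also uses the absence of feedback. The corresponding trade-offs with a charged downlink or with noisy links remain to be studied.

## 6 Appendix

The only external result needed is Hoeffding's bound [10]: if $z\in[0,1]$, then $\mathbb Ee^{a(z-\mathbb Ez)}\le e^{a^2/8}$ for all real $a$. Consequently, an average of $N$ such independent variables deviates from its mean by at least $\delta$, in a given direction, with probability at most $e^{-2N\delta^2}$.

### 6.1 Kraft Inequality and Proof of Lemma 1

Put $\xi=z-\mu$. For each model $g$ and each sign, Hoeffding's bound gives
$$\mathbb E\exp\big(\pm2\langle\xi,g-\mu\rangle-\tfrac12\|g-\mu\|^2\big)\le1.$$
The Kraft inequality gives $\sum_ge^{-\ell(g)}\le1$. By Markov's inequality and a union bound, with probability at least $1-2e^{-y}$,
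$$2|\langle\xi,g-\mu\rangle|\le\tfrac12\|g-\mu\|^2+\ell(g)+y\quad\text{for all } g.$$
Expanding the squares in (1) then shows that, for all $g$,
$$\tfrac12\|\hat g_W-\mu\|^2+\ell(\hat g_W)\le\tfrac32\|g-\mu\|^2+3\ell(g)+2y.$$
Given $P$, let $g$ carry the allowed value nearest to $\bar\mu_U$ on each $U\in P$. Then $\|g-\mu\|^2\le\sum_U(v(U)+1/4)$. The tree has at most twice as many nodes as leaves, so $\ell(g)\le2\sum_U\lambda(U)$. Substituting gives (2). ∎

### 6.2 Proof of Lemma 2

On $G$, (3) shows that every cell $W$ of side $w_k$ satisfies
$$|\bar z_W-\bar\mu_W|\le2^{-k}.\tag{10}$$

**(a)** Let $\mu$ be constant on $Q$. By (10), $|\rho-\mu|\le2^{-K}$, so $\|\mu-\rho\|_Q^2\le s^24^{-K}=\eta$. Every level-$k$ probe satisfies
$$|\bar z_W-\rho_k|\le2^{-k}+2^{-K}+2^{-k}\le3\cdot2^{-k}.$$
In a pure window, (2) gives $\|\hat g_W-\mu\|_W^2\le13(1+J)+24J\le50J$, so the window is not flagged. Hence no probe objects.

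**(b)** The mixed cell $Q$ is a union of atoms. We designate certain sensors as *level-$k$ witnesses*, in such a way that selecting one at level $k$ forces an alarm.

If an atom $A$ is a flagged window, make all its sensors level-0 witnesses. Here $\|\mu-\rho\|_A^2\le|A|$.

Every other atom has $v(A)\lesssim\omega(A)$. This is trivial for a pure atom. For an unflagged mixed window it follows from (7), because $v(A)\le100J+2\|\hat g_A-\mu\|_A^2$. Put $\Delta=|\bar\mu_A-\rho|\le1$, so that
$$\|\mu-\rho\|_A^2=v(A)+|A|\Delta^2.$$
The atoms with $\Delta\le5\cdot2^{-K}$ contribute at most $25\eta$ in total to the terms $|A|\Delta^2$. For each remaining atom, choose $k\in\{0,\dots,K\}$ with $5\cdot2^{-k}<\Delta\le10\cdot2^{-k}$. There are two cases.

- Suppose that the side of $A$ is less than $w_k$. Since that side is at least $L$, we have $w_k=2^k\tau$. Hence $|A|\Delta^2\le100L\le100\,\omega(A)$.
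- Otherwise, a level-$k$ probe $W$ selected from $A$ lies in $A$. It has $\bar\mu_W=\bar\mu_A$, because either $A$ is pure or $W=A$. By (10), $|\bar z_W-\rho_k|\ge\Delta-2\cdot2^{-k}>3\cdot2^{-k}$, so $W$ objects. Make all sensors of $A$ level-$k$ witnesses, and note that $|A|\Delta^2\le100\cdot4^{-k}|A|$.

Let $N_k$ be the number of level-$k$ witnesses, and put $X=\sum_k4^{-k}N_k$. Summing over the atoms gives the first inequality of (b). Each level-$k$ stratum has $4^k\eta$ sensors. By independence, the probability that no witness is selected at its own level is at most
$$\exp\Big(-\sum_k\frac{N_k}{4^k\eta}\Big)=e^{-X/\eta}.$$

**(c)** At level $k$, the quadtree from $Q$ down to the strata has total length $O(s2^{K-k})$. Each of the $4^{K-k}$ routes from a stratum head to its probe has length $O(2^k\sqrt\eta+L)$. The messages on these routes have $O(k+1)$ bits. Their total cost is at most a constant times
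$$\sum_k(k+1)\Big(2^{-k}\frac{s^2}{\sqrt\eta}+4^{-k}L\frac{s^2}\eta\Big)\lesssim\frac{s^2}{\sqrt\eta}+L\frac{s^2}\eta.$$

Waking a cell of side $w$ and adding its bits along its quadtree costs at most a constant times $\sum_i(w^2/4^i)2^i(2i+1)\lesssim w^2$. The probe averages and the reference value therefore cost at most a constant times
$$\sum_k4^{K-k}w_k^2\lesssim\big(L^2+(K+1)L\big)s^2/\eta.$$
Finally, each of the $s^2/\eta$ level-0 probes gathers its bits at cost $O(L^3)$. Since $L\asymp J$ and $K\le J$, part (c) follows. ∎

### 6.3 Proof of Proposition 1

If $(J^4mr)^{2/3}\ge m$, Theorem 1 already gives the result. Otherwise, let $S$ be the largest power of two not exceeding $(J^4mr)^{2/3}$. Put $\Lambda=L^2r^2$ and $p=\Lambda/S$. Since $r^2\le m$, for large $m$ we have
$$\Lambda\le S,\qquad Jmr^2\le S^2,\qquad J^6\le\sqrt S.\tag{11}$$
Call the cells of side $S$ *blocks*. The protocol has three steps, which use independent parts of the seed.

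1. In each cell of side $r$, an independently and uniformly selected sensor sends its bit to the destination. The cells report in a fixed order.
2. Each cell $U$ with side in $[Lr,S]$ is selected independently with probability $p$. A selected cell runs $\mathrm{Test}(U,\Lambda)$. On an alarm, it sends one bit to the head of its block, and the block becomes *active*.
3. Each block tells the destination whether it is active. The search is started from the active blocks.

On an inactive block $Q$, the destination applies (1) to the $(S/r)\times(S/r)$ array of bits from step 1. Extending the result as a constant over each cell of side $r$ gives the estimate $\tilde g_Q$.

The bits in this array are independent, and their means are the averages of $\mu$ over the cells of side $r$. Add to the definition of $G$ the requirement that (2), with $y=6J$, holds for the array of every block. We still have $\Pr(G^c)\lesssim n^{-3}$. The event $G$ is determined by $z$ and the selections in step 1.

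**Costs.** On $G$, active blocks are mixed by Lemma 2(a), so Lemma 3 applies. The expected number of out-of-network bits is $O(m^2/r^2+m^2/S^2+m)=O(m^2/r^2)$.

By Lemma 2(c), the expected number of bit-hops used by the tests in step 2 is at most a constant times
$$\sum_sp\,\frac{m^2}{s^2}\Big(\frac{s^2}{Lr}+\frac{J^3s^2}\Lambda\Big)\lesssim\frac{J^4m^2r}S\lesssim m\sqrt S.$$
On $G$, only selected mixed cells send alerts. Their expected cost is at most
$$\sum_{s\ge Lr}p\,\frac{\beta m}s\,2S\lesssim Lrm\lesssim\frac{Jm^2r}S\lesssim m\sqrt S.$$
With Lemma 3 and (11), the expected in-network cost is $O(\sqrt S)$ bit-meters, as required.

**Accuracy.** The active blocks contribute $O(m)$ to the expected squared error, by Lemma 3.

Let $\nu$ be the field obtained by averaging $\mu$ over the cells of side $r$. Orthogonality gives
$$\|\tilde g_Q-\mu\|_Q^2=\|\tilde g_Q-\nu\|_Q^2+\|\nu-\mu\|_Q^2,\qquad v(U)=\|\nu-\bar\mu_U\|_U^2+\|\nu-\mu\|_U^2$$
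for every cell $U$ of side at least $r$. Multiply (2), for the array of $Q$, by $r^2$. On $G$, every RDP $P$ of $Q$ with pieces of side at least $r$ then satisfies
$$\|\tilde g_Q-\mu\|_Q^2\le3\sum_{U\in P}v(U)+50Jr^2|P|.\tag{12}$$
Taking $P=\{Q\}$ shows that the pure blocks contribute at most $50Jr^2m^2/S^2\le50m$ in total.

Now let $Q$ be a mixed block. Call a cell $U\subseteq Q$ *heavy* if
$$v(U)>(C_0+100)(\Lambda+\omega(U)),$$
and let $N$ be the number of heavy cells in $Q$. This number is not random. A heavy cell is mixed and has side greater than $Lr$. Starting from $Q$, split cells as long as they are heavy. The resulting RDP has at most $1+3N$ pieces, none of them heavy. By (12),
$$\|\tilde g_Q-\mu\|_Q^2\lesssim\Lambda(1+N)+\omega(Q).$$

Condition on $z$ and on step 1, and assume $G$. Since $v(U)\le\|\mu-\rho\|_U^2$, a heavy cell has $X\ge\Lambda$ in Lemma 2(b). It is therefore selected and raises an alarm with probability at least $p(1-e^{-1})\ge p/2$. These events are conditionally independent, so $Q$ is inactive with probability at most $e^{-pN/2}$. Its expected contribution as an inactive block is at most a constant times
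$$\Lambda(1+N)e^{-pN/2}+\omega(Q)\lesssim\Lambda/p+\omega(Q)=S+\omega(Q).$$
There are at most $\beta m/S$ mixed blocks, so by (6) they contribute $O(m)$. Dividing by $n=m^2$ finishes the proof. ∎

### 6.4 Upper Bounds for Arbitrary Budgets

Suppose first that every sensor sends $z_u$ to the destination, which applies (1) on $V$. Use Lemma 1 with $y=6J$ and the partition into maximal pure cells. By (5), the MSE is $O(1/m)$, with no in-network cost.

Next, for a power of two $m'\le m$, any of our protocols can be run on the heads of the cells of side $m/m'$. These heads form an $m'\times m'$ lattice with spacing $1/m'$, and the restricted field obeys the same box-counting condition. Extend the estimate as a constant over each such cell. At most $\beta m'$ of these cells are mixed, so the extension adds at most $4\beta/m'$ to the MSE.

Hence, for some constant $C_1\ge1$, MSE $O(1/m')$ is attainable with each of the following cost pairs:
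$$\text{(i)}\ (m'^2,\,0),\qquad\text{(ii)}\ (C_1m',\,C_1\sqrt{m'}),\qquad\text{(iii)}\ \Big(\frac{C_1m'^2}{r^2},\ C_1\big(m'r\log^4(2m')\big)^{1/3}\Big).$$
In (iii), $r$ is any power of two in $[1,\sqrt{m'}]$.

Below, $m'$ is always the largest power of two satisfying the stated bound. If that bound is less than 1, the estimate $\hat\theta=0$ suffices.

Option (i) with $m'\le\min\{m,\sqrt B\}$ gives MSE $O(1/m+B^{-1/2})$ for every $\mathcal E$. If $\mathcal E\ge\sqrt B$, option (ii) with $m'\le\min\{m,B/C_1^2\}$ gives $O(1/m+1/B)$.

In general, take $m'\le M/(4C_1^2)$, where
$$M=\min\{m,\ B,\ B^{1/4}\mathcal E^{3/2}/\log^2(2B)\}.$$
If $C_1m'^2\le B$, use (i). Otherwise use (iii), with $r$ the least power of two that is at least $m'\sqrt{C_1/B}$. Then $r^2\le4C_1m'^2/B\le m'$, and the out-of-network cost is at most $B$. The cube of the in-network cost is at most
$$2C_1^{7/2}m'^2B^{-1/2}\log^4(2B)\le\mathcal E^3.$$
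The MSE is $O(1/M)$. Taking the best of these protocols proves (9) and the other upper bounds in Theorem 2. ∎

### 6.5 The First Two Terms of the Lower Bound

These two arguments are standard. For a power of two $t\le m$, put independent fair bits on the $t$ cells of side $m/t$ along the bottom of $V$, and put zero elsewhere. At each scale the mixed cells lie in one row, so the field belongs to $\mathcal F_\beta$.

With $t=m$, each of the $m$ bits is observed only once in Gaussian noise. Its Bayes squared error is a positive constant depending on $\sigma$, even given all the data. Hence $\mathrm{MSE}^*\gtrsim1/m$.

Now let $t$ be the least power of two that is at least $32B$. If $t>m$, then $1/B\lesssim1/m$ and the previous bound suffices. Otherwise, decode each bit by comparing the average of $\hat\theta$ on its cell with $1/2$. Each wrong bit contributes at least $1/(4t^2)$ to $n^{-1}\|\hat\theta-\theta\|^2$.

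With probability at least $1/2$, the destination receives at most $2B$ bits. For a fixed seed, such strings yield fewer than $2^{2B+1}$ decoded vectors. By Hoeffding's inequality, the true vector is within Hamming distance $t/4$ of one of them with probability at most $2^{2B+1}e^{-t/8}<1/4$. Thus more than $t/4$ bits are wrong with probability at least $1/4$. It follows that $\mathrm{MSE}^*\ge1/(64t)\gtrsim1/B$.

### 6.6 The Third Term of the Lower Bound

Fix a protocol that meets the budgets. Couple its runs on all fields by using the same noise variables and the same seed. A set of sensors is *closed* in a run if no in-network message has exactly one endpoint in that set.

**Lemma 4 (splicing).** *Let $A_1,\dots,A_k$ partition $V$, and suppose that $A_j$ is closed in the run on a field $f_j$, for each $j$. Let $f=f_j$ on $A_j$. Then, in the run on $f$, every sensor of $A_j$ sends exactly what it sends in the run on $f_j$.*

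*Proof.* Use induction on the rounds. Suppose the claim holds before some round. Then all messages so far in the run on $f$ have stayed within the parts. A sensor of $A_j$ has therefore received the same messages as in the run on $f_j$, where it also hears only from $A_j$. Its measurement and the seed are the same as well, so it acts identically in this round. ∎

We also need a counting fact. For sensors $u,u'$ and a lattice square of side $a$,
$$\#\{\text{translates of the square containing exactly one of } u,u'\}\le2a\|u-u'\|_1.\tag{13}$$
For neighbors the count is $2a$. The general case follows by summing along a shortest path.

**Parameters.** If $\mathcal E>\sqrt B$, the third term of (8) is at most $1/B$. So assume $\mathcal E\le\sqrt B$. Let $t$ be the least power of four that is at least $64\sqrt B$. If $t>m$, the third term is $O(1/m)$. So assume also $t\le m$.

Let $q$ be the least power of four that is at least $\max\{64\mathcal E,t^{1/3}\}$. Then $4\le q\le t\le q^3$. Define the powers of two
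$$r=m/t,\qquad D=r\sqrt{t/q},\qquad R=qD.$$
They satisfy
$$1\le r\le D\le R/4,\qquad R\le m,\qquad D^2\le Rr,\qquad D^2=rm/q.$$

**A random field.** Choose uniformly one of the $m/R$ rows of cells of side $R$, and call its cells $Q_1,\dots,Q_{m/R}$. In each $Q_i$, independently, place a $D\times D$ square $I_i$, called an *island*. Its position is uniform among the $(R-D+1)^2\ge R^2/2$ possibilities.

Divide each island into $(D/r)^2$ *tiles* of side $r$. Give each island a fair bit $\gamma_i$ and each tile a fair bit, all independent. On a tile of $I_i$, let $\theta$ equal $\gamma_i$ times the bit of that tile. Elsewhere let $\theta=0$.

Every such field belongs to $\mathcal F_4\subseteq\mathcal F_\beta$. To see this, count the mixed cells of side $s\le R$ inside one $Q_i$.

- If $s\le r$, each tile partly covers at most $(r/s+1)^2-(r/s-1)^2=4r/s$ cells. This gives at most $4D^2/(rs)$ mixed cells.
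- If $r<s\le D$, the island meets at most $4D^2/s^2\le4D^2/(rs)$ cells.
- If $D<s\le R$, the island meets at most 4 cells.

Each count is at most $4R/s$, so the total over the row is at most $4m/s$. For $s>R$, the mixed cells lie in a single row and number at most $m/s$.

**Isolating an island.** Choose an index $i$ uniformly, and then a tile $U$ of $I_i$ uniformly. Let $\theta^{(i)}$ be $\theta$ with $\gamma_i$ set to zero. The *constant runs* are the runs on the fields identically 0 and identically 1; both fields are in $\mathcal F_\beta$. Consider three events.

*Event $F_1$: the island $I_i$ is not closed in the run on $\theta^{(i)}$.* Let $H_j(f)$ be the number of bit-hops, in the run on $f$, of messages with an endpoint in $Q_j$. Given the row and $i$, the run on $\theta^{(i)}$ is independent of the position of $I_i$. By (13),
$$\Pr(F_1)\le\frac{4D}{R^2}\,\mathbb EH_i(\theta^{(i)}).$$
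For each fixed $j$, we have $\mathbb EH_j(\theta^{(j)})=\mathbb E[H_j(\theta)\mid\gamma_j=0]\le2\mathbb EH_j(\theta)$. Also $\sum_j\mathbb EH_j(\theta)\le2m\mathcal E$, since a message has two endpoints. Averaging over the $m/R$ indices gives $\mathbb EH_i(\theta^{(i)})\le4R\mathcal E$. Thus $\Pr(F_1)\le16\mathcal E/q$.

*Event $F_2$: some tile of $I_i$ is not closed in one of the constant runs.* The lower-left corner of $I_i$ is independent of these runs. It takes any given value with probability at most $(R/m)^2\cdot2/R^2=2/m^2$. By (13) and a union bound over the two runs and the tiles,
$$\Pr(F_2)\le2\cdot\frac{D^2}{r^2}\cdot\frac2{m^2}\cdot2r\cdot m\mathcal E=\frac{8\mathcal E}q.$$

*Event $F_3$: some sensor of $U$ transmits to the destination in one of the constant runs.* The tile $U$ is independent of these runs, and it contains any given sensor with probability at most $2r^2/m^2$. In each run, the expected number of sensors that transmit to the destination is at most $B$. Thus $\Pr(F_3)\le4B/t^2$.

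The three probabilities sum to at most $24/64+4/64^2<1/2$. None of the events depends on $\gamma_i$ or on the tile bits of $I_i$. So, with probability at least $1/4$, none of them occurs and $\gamma_i=1$. This event does not involve the bit of $U$.

**The resulting error.** On this event, apply Lemma 4 to the partition formed by $V\setminus I_i$ and the tiles of $I_i$. Sensors outside $I_i$ behave as in the run on $\theta^{(i)}$. Each tile behaves as in the constant run corresponding to its bit.

Flipping the bit of $U$ therefore changes the behavior of no sensor outside $U$. The sensors in $U$ send nothing to the destination in either case. So $\hat\theta$ is the same for both values of the bit, and the average of $\|\hat\theta-\theta\|_U^2$ over those two values is at least $r^2/4$. Hence
$$\mathbb E\|\hat\theta-\theta\|_U^2\ge r^2/16.$$

The tile $U$ is uniform among $(m/R)(D/r)^2$ disjoint tiles. The MSE averaged over the random field is therefore at least
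$$\frac1{m^2}\cdot\frac mR\cdot\frac{D^2}{16}=\frac1{16\,t^{1/2}q^{3/2}}\gtrsim\min\{B^{-1/2},\ B^{-1/4}\mathcal E^{-3/2}\}.$$
The last step uses $t\asymp\sqrt B$ and $q\asymp\max\{\mathcal E,t^{1/3}\}$. Together with Section 6.5, this proves (8) and completes the proof of Theorem 2. ∎
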